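\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{down}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Complexity of Distributed Spectrum Access\\ with Heterogeneous Contention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users who choose channels on an interference graph, and contend with heterogeneous probabilities, reach a pure Nash equilibrium after finitely many better responses. We study the cost of reaching an exact equilibrium when all contention probabilities lie in a fixed interval, however narrow. We first show that, on general interference graphs, finding an equilibrium is PLS-complete even with two identical channels. We then show that, with $N$ users, two channels and at most $k\le N^{1/100}$ distinct contention probabilities, the worst-case convergence time on general graphs is $N^{\Theta(k)}$. We next draw the contention probabilities independently from any fixed density. There is a graph on which, with high probability, some initial profile forces every update order to take at least $2^{N^{1/70}}$ steps. Thus single-vertex local search for Node-Max-Cut has superpolynomial smoothed complexity under every pivot rule. Finally, if the users are also scattered uniformly in the unit square, with a fixed range of at most $1/2$, then with high probability some initial profile and some update order take at least $2^{N^{1/20}}$ steps.
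\end{abstract}

\section{Introduction}

In distributed spectrum sharing, no controller assigns the channels. Each user moves to a channel that serves it better, and the network has organized itself when nobody wants to move. Since distant users can reuse a channel, this process is a game on an interference graph. A designer needs to know whether the process stops, and how soon.

The first question has been studied extensively. Tekin \emph{et al.} in \cite{tekin} analyzed congestion games on graphs, where a payoff depends on the number of neighbors on the same channel. Chen and Huang in \cite{CH} gave each user its own contention probability from an interval $(p_{\min},p_{\max})$. They showed that the resulting spatial channel selection game is a weighted potential game on every graph, and proposed a learning algorithm for it. Further models and algorithms appear in \cite{CH2,CNS}. The running time in \cite{CH} is expressed through the number of iterations to convergence, for which no bound is given.

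The second question belongs to the theory of local search, whose basic complexity class is PLS \cite{JPY}. Sch\"affer and Yannakakis in \cite{SY} proved that local Max-Cut is PLS-complete. With two identical channels, the game of \cite{CH} is the special case called Node-Max-Cut, in which each edge weight is the product of two vertex weights. Fotakis \emph{et al.} in \cite{fotakis} proved that this case is also PLS-complete, and asked about its smoothed complexity. Their reduction uses vertex weights of exponentially different sizes, whereas a fixed interval of contention probabilities keeps all weights within a constant ratio.

There is reason to hope that random weights make convergence fast. When the \emph{edge} weights of Max-Cut are perturbed independently, single-vertex local search takes polynomial time on graphs of logarithmic degree \cite{ET} and on complete graphs \cite{ABPW}, and at most quasi-polynomial time on all graphs \cite{ER,CGVYZ}. Michel and Scott in \cite{MS} gave a superpolynomial smoothed lower bound, but it needs moves of three vertices and a bad update order.

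In this paper, we show that neither a narrow interval nor random contention probabilities make spatial channel selection converge fast. Our contributions are the following.
\begin{itemize}
\item \emph{Hardness under arbitrarily small heterogeneity}: For every interval $(p_{\min},p_{\max})$, finding an equilibrium on a general graph is PLS-complete, even with two identical channels (Theorem \ref{thm:pls}). The proof does not use the reduction of \cite{fotakis}.
\item \emph{The exponent of convergence}: With two channels and at most $k\le N^{1/100}$ contention probabilities, the worst-case number of updates on general graphs is $N^{\Theta(k)}$. Both bounds hold for every update order (Theorem \ref{thm:k}).
\item \emph{Random contention probabilities}: On a suitable fixed graph with i.i.d.\ contention probabilities, with high probability some initial profile forces $2^{N^{1/70}}$ updates in every order (Theorem \ref{thm:smooth}). If the graph may be chosen after the probabilities are drawn, the problem remains PLS-hard under nonuniform reductions (Theorem \ref{thm:pop}).
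\item \emph{Random locations}: For uniformly scattered users with a fixed range and i.i.d.\ contention probabilities, with high probability some better response sequence has length at least $2^{N^{1/20}}$ (Theorem \ref{thm:geo}).
\end{itemize}
All results concern exact pure equilibria. The hard graphs in Theorems \ref{thm:pls}--\ref{thm:pop} are general graphs, as in the existence theorem of \cite{CH}. Only Theorem \ref{thm:geo} concerns graphs generated by locations in the plane. We have not optimized the exponents.

Three of our tools come from earlier work. The recursive construction in Lemma \ref{lem:chain} is a variant of one in \cite{MS}. The same paper tunes the gain of a vertex by frozen neighbors, using Lueker's theorem on random subset sums \cite{lueker}, and we borrow that idea. The upper bound in Theorem \ref{thm:k} is a weight reduction in the spirit of Frank and Tardos \cite{FT}, whose technique Ganian \emph{et al.} in \cite{ganian} applied to local search with few distinct weights. The main new tool is the gadget game of Section \ref{sec:hard}, in which groups of users with comparable weights act on each other with exponentially small net force.

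Section \ref{sec:model} gives the model. Section \ref{sec:hard} proves PLS-completeness, Section \ref{sec:time} studies the convergence time, and Section \ref{sec:random} treats random networks. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{System Model}\label{sec:model}

We use the game of \cite{CH} with fixed locations. There are $N$ users, $M$ channels, and an undirected interference graph, whose adjacency we write as $u\sim v$. User $v$ has a \textbf{contention probability} $p_v\in(p_{\min},p_{\max})$, where $0<p_{\min}<p_{\max}<1$ are arbitrary constants. Its \textbf{weight} is
\[
w_v=-\log(1-p_v)\in(\alpha,\beta),\qquad \alpha=-\log(1-p_{\min}),\quad \beta=-\log(1-p_{\max}).
\]
Channel $m$ is idle with probability $\theta_m$ and offers user $v$ the mean rate $B^v_m$. Under a channel profile $\boldsymbol a$, the utility of $v$ is its log throughput,
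\[
U_v(\boldsymbol a)=c_{v,a_v}-\sum_{u\sim v:\,a_u=a_v}w_u,\qquad c_{v,m}=\log(\theta_mB^v_mp_v).
\]
A \emph{better response} is a change of channel by one user that strictly increases its utility. A \emph{Nash equilibrium} is a pure profile with no better response. As shown in \cite{CH}, a move of $v$ changes the potential
\begin{equation}
\Phi(\boldsymbol a)=\sum_v w_vc_{v,a_v}-\sum_{\{u,v\}:\,u\sim v,\ a_u=a_v}w_uw_v\label{eq:pot}
\end{equation}
by $w_v$ times the change in $U_v$. Hence every better response sequence is finite. We call it \emph{maximal} if it ends at an equilibrium.

When $M=2$, let $x_v=1$ if $v$ uses channel 1 and $x_v=0$ otherwise. The \textbf{advantage} of channel 1 over channel 2 for $v$ is
\begin{equation}
A_v(x)=h_v+\sum_{u\sim v}w_u(1-2x_u),\label{eq:adv}
\end{equation}
where $h_v=c_{v,1}-c_{v,2}$ is the \textbf{bias} of $v$. The channels are \emph{identical} if all biases are zero. We also use (\ref{eq:adv}) for fractional $x\in[0,1]^N$.

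In computational statements, the numbers $p_v$ and $\theta_mB^v_m$ are rationals written in binary. Asymptotic constants may depend on $p_{\min}$ and $p_{\max}$, and on any density, range or bias bound that is declared fixed.

\section{Complexity of Spatial Channel Selection}\label{sec:hard}

We first recall the problem that we simulate. We then build an auxiliary game whose weights have polynomial ratio, and finally bring its weights into $(\alpha,\beta)$.

\subsection{Spin Systems}

\begin{defn}[\textbf{Spin System}]
A spin system consists of a symmetric integer $n\times n$ matrix $J$ with zero diagonal and a vector $f\in\mathbb Z^n$. In a state $s\in\{\pm1\}^n$, spin $i$ has the field $g_i(s)=f_i+\sum_jJ_{ij}s_j$. Flipping $i$ is improving if $s_ig_i(s)<0$. A state is stable if it has no improving flip.
\end{defn}

Finding a stable state is PLS-complete even for $f=0$, since this includes local Max-Cut \cite{SY}. Let $\Gamma\ge1$ be an integer upper bound on $\max_i(|f_i|+\sum_j|J_{ij}|)$.

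The couplings $J_{ij}$ can have exponentially different sizes. We will obtain them as differences of short sums of comparable weights. For an integer $\mu\ge1$, let
\[
D=2^\mu,\qquad q=\mu+2,\qquad W=(W_0,\dots,W_{\mu+1})^T=(D,\,D+1,\,D+2,\,D+4,\,\dots,\,D+2^{\mu})^T.
\]

\begin{lem}\label{lem:matrix}
For every integer $j$ with $|j|\le D$, one can compute, in time polynomial in $\mu$, symmetric $q\times q$ matrices $P,Q$ with entries in $\{1,\dots,2q^2\}$ such that $(Q-P)W=j\one$.
\end{lem}

We prove this in Appendix \ref{app:matrix}. The entries will be numbers of neighbors, and symmetry makes both ends of the edges feel the same coupling.

\subsection{Gadget Game Formulation}

Take a spin system with $n\ge2$, and put
\[
H=8nq^3,\qquad K=H^3,\qquad E=H^4\Gamma .
\]
We require $D>2E$, which holds once $\mu$ exceeds a suitable constant multiple of $\log(n\Gamma)$. Let $P^{ij}=P^{ji}$ and $Q^{ij}=Q^{ji}$ be the matrices of Lemma \ref{lem:matrix} for the integer $2J_{ij}$.

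The \emph{gadget game} has two channels and a user set $V$. Each spin $i$ has a \textbf{gadget} made of two \textbf{arms} $(i,+1)$ and $(i,-1)$. Each arm has four \textbf{layers}, at levels $\ell=1,\dots,4$, and level 4 is its \emph{top}. A layer contains one user for each pair $(t,c)\in\{0,\dots,\mu+1\}\times\mathbb Z_K$, with weight $H^\ell W_t$. Thus $|V|=8nqK$, and a layer at level $\ell$ has total weight
\[
\Omega_\ell=H^\ell K\,\one^TW\ \ge\ H^{\ell+3}D .
\]
There are three kinds of edges.
\begin{itemize}
\item \emph{Internal edges}: Consecutive layers of an arm are completely joined. So are the two tops of a gadget.
\item \emph{Lock edges}: For $\ell\in\{1,2\}$, any two layers at level $\ell$ in different gadgets are completely joined.
\item \emph{Coupling edges}: Let $i\ne j$ and $\ell\in\{1,2\}$. User $(t,c)$ at level $\ell$ of arm $(i,\sigma)$ is joined to user $(t',c')$ at level $\ell+2$ of arm $(j,\sigma')$ if $(c'-c)\bmod K<R_{tt'}$. Here $R=P^{ij}$ if $\sigma=\sigma'$, and $R=Q^{ij}$ otherwise.
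\end{itemize}
We write $\ell^*$ for the other level with the same parity as $\ell$.

Put $y_v=x_v$ at odd levels and $y_v=1-x_v$ at even levels. User $v$ is \emph{on} if $y_v=1$ and \emph{off} if $y_v=0$. Its \textbf{drive} is $F_v=A_v/2$ at odd levels and $F_v=-A_v/2$ at even levels, so it strictly prefers to be on exactly when $F_v>0$. For $y\in[0,1]^V$, the \emph{on-weight} of a set of users is $\sum w_uy_u$ and its \emph{off-weight} is $\sum w_u(1-y_u)$.

Let $v$ be at level $\ell$ of arm $(i,\sigma)$. Define $\up_v$ as the on-weight of the layer above $v$ if $\ell\le3$, and as the off-weight of the top of $(i,-\sigma)$ if $\ell=4$. Define $\dn_v$ as the off-weight of the layer below $v$, with $\dn_v=0$ if $\ell=1$. We choose $h_v$ so that
\begin{equation}
F_v=\up_v-\dn_v+\ext_v,\qquad
\ext_v=H^{\ell^*}\sigma f_i+\sum_{u\sim v,\ u\notin\text{gadget }i}w_u\Big(\frac12-y_u\Big).\label{eq:drive}
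\end{equation}
This is possible because both sides are affine in $y$ with the same linear part: a neighbor $u$ has coefficient $-w_u$ if its level has the parity of $\ell$, and $+w_u$ otherwise. Evaluating at $y\equiv1/2$ shows that $h_v$ is an even integer with $|h_v|\le\Omega_4+2E<2\Omega_4$.

A layer or arm is \emph{full} if all its users are on, and \emph{empty} if all are off. The \emph{height} of an arm is the level of its highest nonempty layer, or $0$ if it is empty. An arm is \emph{ordered} if all layers below its height are full. A profile \emph{encodes} $s$ if every arm $(i,s_i)$ is full and every arm $(i,-s_i)$ is empty.

\begin{lem}\label{lem:drive}
Let $y\in[0,1]^V$, and let $v$ be at level $\ell$ of arm $(i,\sigma)$.
\begin{itemize}
\item[(a)] If $\up_v$ is at least half of its largest possible value, then $F_v\ge1$.
\item[(b)] If $\ell=4$, then $|\ext_v|<H^4D$.
\item[(c)] If $(j,s_j)$ is full for every $j\ne i$, then $\ext_v=H^{\ell^*}\sigma g_i(s)-\push_v$. Here $\push_v$ is the on-weight of the neighbors of $v$ in the arms $(j,-s_j)$, $j\ne i$, and $|H^{\ell^*}g_i(s)|\le E$.
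\item[(d)] In every ordered arm of another gadget with height at least $\ell$, user $v$ has a neighbor $u$ with $y_u>0$.
\end{itemize}
\end{lem}

We prove this in Appendix \ref{app:drive}. By (c), every user of a gadget senses the field of its spin, although this signal is smaller than any single weight.

\subsection{Hardness of Nash Equilibrium}

\begin{lem}\label{lem:eq}
If no field $g_i(s)$ is ever zero, then every Nash equilibrium of the gadget game encodes a stable state.
\end{lem}
\begin{proof}
At an equilibrium, on users have $F_v\ge0$ and off users have $F_v\le0$. By Lemma \ref{lem:drive}(a), if at least half the weight of a layer is on, then all lower layers of its arm are full.

We first show that each gadget has a full arm. If $(i,+1)$ is not full, its top contains an off user $u$. By (a), more than half the weight of the top of $(i,-1)$ is on, so the three lower layers of $(i,-1)$ are full. Each top user $v$ of $(i,-1)$ then has $\dn_v=0$ and $\up_v\ge w_u\ge H^4D$. By (b) it is on, and hence $(i,-1)$ is full.

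Choose a full arm $(i,s_i)$ in each gadget, and call $(i,-s_i)$ the \emph{spare} arm. Suppose that the spare arm of $i$ has height $\ell>0$, and let $v$ be an on user at that height. Then $\up_v=0$, and (c) gives
\[
0\le F_v=-\dn_v-\push_v-H^{\ell^*}s_ig_i(s).
\]
Every weight exceeds $E$. Hence $\dn_v=\push_v=0$ and $s_ig_i(s)<0$. In particular, every spare arm is ordered. If two spare arms were nonempty, we could take $v$ in one of smaller or equal height, and (d) would give $\push_v>0$. So at most one spare arm is nonempty.

Now suppose that $s_ig_i(s)<0$ and that the spare arms of all other gadgets are empty. By (c), $\ext_v>0$ on $(i,-s_i)$ and $\ext_v<0$ on $(i,s_i)$. If $(i,-s_i)$ is not full, an off user in its lowest nonfull layer has positive drive. If it is full, the top users of $(i,s_i)$ have negative drive. Both cases contradict equilibrium. This rules out a nonempty spare arm, and then it rules out $s_ig_i(s)<0$ for every $i$.
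\end{proof}

\begin{thm}\label{thm:pls}
For all fixed $0<p_{\min}<p_{\max}<1$, finding a Nash equilibrium of the spatial channel selection game on a general interference graph is PLS-complete, even with two identical channels. Likewise, for every fixed $\epsilon>0$, local Node-Max-Cut is PLS-complete when all vertex weights are within a factor $1+\epsilon$ of each other.
\end{thm}

We prove this in Appendix \ref{app:pls}, by replacing the biases with anchored neighbors and splitting each user into nearly equal twins. The theorem also limits learning. Suppose that a rule can be simulated in randomized polynomial time per iteration, and reaches an exact equilibrium of every instance within polynomially many iterations with probability at least $1/2$. Then every problem in PLS has a randomized polynomial-time algorithm.

\section{Convergence Time of Better Response Updates}\label{sec:time}

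We now turn to unconditional bounds. We first show that the gadget game follows the spin system flip by flip, and then embed it in networks whose weights are prescribed.

\subsection{Dynamics of the Gadget Game}

\begin{defn}[\textbf{Noisy Run}]
A noisy run is a finite sequence of points $y\in[0,1]^V$ with the following properties.
\begin{itemize}
\item[(R1)] Each step changes one coordinate $y_v$. It raises $y_v$ only if $F_v>-1$, and lowers it only if $F_v<1$.
\item[(R2)] Each of $w_vy_v$ and $w_v(1-y_v)$ is always either $0$ or at least $E+1$.
\item[(R3)] At the last point, $y_v=1$ whenever $F_v\ge1$, and $y_v=0$ whenever $F_v\le-1$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:run}
Suppose that no state reachable from $s^0$ by improving flips has a zero field. Then every noisy run that starts at the encoding of $s^0$ visits, in order, the encodings of a maximal improving sequence from $s^0$.
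\end{lem}

We prove this in Appendix \ref{app:run}. Once a gadget starts to fill its empty arm, the lock edges freeze all other gadgets until its flip is complete. We apply the lemma to the following system, which is constructed in Appendix \ref{app:chain}.

\begin{lem}[after \cite{MS}]\label{lem:chain}
For every $r\ge0$, there is a spin system with $7r+1$ spins and $\Gamma=2\cdot14^r$, together with a state from which the maximal improving sequence is unique. This sequence has at least $3^r$ flips, and no field vanishes along it.
\end{lem}

\subsection{Embedding with Prescribed Weights}

\begin{defn}[\textbf{Rich Pool}]
A set of users is $(z,\eta)$-rich if it contains at most $z$ users whose subset sums of weights come within $\eta$ of every point of some interval of length $\beta$.
\end{defn}

\begin{lem}\label{lem:rich}
(a) Suppose that a set of total weight $T$ is $(z,\eta)$-rich, with $\eta\le\beta$. Then every number in $[z\beta,T-z\beta]$ is within $\eta$ of a subset sum. Consequently, its channels can be chosen so that $\sum w_u(1-2x_u)$ is within $2\eta$ of any given number of absolute value at most $T-2z\beta$.

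(b) For every probability density on $(\alpha,\beta)$ there is an integer $C$ such that, for all large $r$, a set of $Cr$ users with independent weights from this density is $(Cr,2^{-r})$-rich with probability at least $1-2^{-r}$.
\end{lem}

\begin{lem}\label{lem:embed}
Fix $\Lambda\ge0$. For all large $r$ and all integers $1\le z\le2^{2r}$, there is a graph on $O(r^{60}z^2)$ users, with disjoint sets called pools of at least $z$ users each, that has the following property. Suppose that there are two channels, all weights lie in $(\alpha,\beta)$, all biases satisfy $|h_u|\le\Lambda$, and every pool is $(z,2^{-9r})$-rich. Then from some profile, every maximal better response sequence has at least $3^r$ steps.
\end{lem}

The proofs are in Appendices \ref{app:rich} and \ref{app:embed}. The graph in Lemma \ref{lem:embed} does not depend on the weights. The initial profile selects sets of users with the right total weights and freezes everyone else.

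\subsection{Convergence Time with $k$ Contention Classes}

\begin{thm}\label{thm:k}
Consider games with at most $k$ distinct contention probabilities.
\begin{itemize}
\item[(a)] On any graph of maximum degree $\Delta\ge1$, with $M$ channels and arbitrary rates, every better response sequence has at most $3NM^2\Delta\,(kM\Delta)^{2k-2}$ steps.
\item[(b)] For every fixed interval $(p_{\min},p_{\max})$, all large $N$, and all $1\le k\le N^{1/100}$, there are such a game with two identical channels and a profile from which every maximal better response sequence has at least $N^{k/100}$ steps.
\end{itemize}
\end{thm}

We prove this in Appendix \ref{app:k}. The exponent of convergence is therefore proportional to the number of contention classes, however narrow the interval that contains them.

\section{Random Contention Probabilities}\label{sec:random}

In this section there are two channels, and $p_1,p_2,\dots$ are drawn independently from a fixed, arbitrary probability density on $(p_{\min},p_{\max})$. We also fix a bias bound $\Lambda\ge0$.

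\subsection{General Interference Graphs}

\begin{thm}\label{thm:smooth}
For all large $N$, there is a graph on $N$ users for which the following holds with probability at least $1-2^{-N^{1/70}}$. For all biases with $|h_v|\le\Lambda$, there is a profile from which every maximal better response sequence has at least $2^{N^{1/70}}$ steps.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:embed} with $r=\lceil N^{1/70}\rceil$ and $z=9Cr$, where $C$ comes from Lemma \ref{lem:rich}(b). The graph has $O(r^{62})\le N$ users, and we add isolated users to reach $N$. The probability that some pool is not $(z,2^{-9r})$-rich is at most $N2^{-9r}\le2^{-r}$.
\end{proof}

Take $\Lambda=0$ and weights uniform on $[1,2]$. Then Theorem \ref{thm:smooth} answers the question of \cite{fotakis} for single-vertex local search: its smoothed complexity on Node-Max-Cut is $2^{N^{\Omega(1)}}$ under every pivot rule. As in the upper bounds of \cite{ER,ABPW,CGVYZ}, the initial profile is the worst one for the realized weights.

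If the graph may depend on the realized probabilities, hardness is not confined to better responses or to a bad initial profile.

\begin{thm}\label{thm:pop}
For almost every sequence $p_1,p_2,\dots$, the following holds. Suppose that polynomial-size circuits, given any graph on $\{1,\dots,N\}$, output a Nash equilibrium for the probabilities $p_1,\dots,p_N$ and two identical channels. Then every problem in PLS is solvable by polynomial-size circuits.
\end{thm}

We prove this in Appendix \ref{app:pop}.

\subsection{Randomly Scattered Users}

We finally let the graph be random as well. We start from a single collision domain, that is, a complete graph. Call a move to channel 1 a \emph{rise} and a move to channel 2 a \emph{fall}. The \emph{foot} of a move is the total weight of the other users on channel 1 at that time. By (\ref{eq:adv}), the advantage of the mover is $2(\tau-\text{foot})$, where its \emph{threshold} $\tau$ is determined by its bias.

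\begin{lem}\label{lem:clique}
Let $r\ge2$ and $\gamma=3^{-r-2}/4$. There are $10r+8$ users with weights in $[1/2,r]$ and thresholds $|\tau_v|=O(r^2)$, and a sequence of at least $2^r$ moves, such that every rise of $v$ has foot at most $\tau_v-\gamma$ and every fall of $v$ has foot at least $\tau_v+\gamma$.
\end{lem}

\begin{thm}\label{thm:geo}
Fix a range $\delta\in(0,1/2]$. Place $N$ users uniformly in the unit square, independently of each other and of the contention probabilities, and join users at distance at most $\delta$. With probability tending to $1$, for all biases with $|h_v|\le\Lambda$, the game has a better response sequence of at least $2^{N^{1/20}}$ steps.
\end{thm}

The proofs are in Appendices \ref{app:clique} and \ref{app:geo}. The idea is that users near a short segment form a collision domain, while users near the edge of their range can tune their thresholds one at a time.

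\section{Conclusion}\label{sec:concl}

We have shown that arbitrarily small heterogeneity in contention makes exact equilibria PLS-complete on general graphs, that the number of contention classes determines the exponent of worst-case convergence, and that random contention probabilities do not remove the long update sequences. These sequences consist almost entirely of tiny gains. Indeed, with two channels and bounded biases, (\ref{eq:pot}) shows that only $O(N^2/\epsilon)$ updates can gain $\epsilon$ or more. A protocol can therefore guarantee polynomial convergence by using a bounded number of contention classes, or by ignoring small gains.

Two questions remain open here. One is whether Theorem \ref{thm:pls} holds for graphs generated by locations in the plane. The other is the convergence time when the contention probabilities, the initial profile and the update order are all random.

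\appendix

\subsection{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}

Let $e_0,\dots,e_{\mu+1}$ be the unit vectors. Let $Z$ be the matrix with columns $2e_t-e_{t+1}-e_0$ for $1\le t\le\mu$, and $e_{\mu+1}-2e_0$. These columns are orthogonal to $W$. Deleting row $0$ leaves a nonsingular triangular matrix, so they form a basis of $W^\perp$. The absolute values in each row of $Z$ sum to at most $q$.

Put $e=e_1-e_0$, so that $e^TW=1$. The symmetric matrices
\[
X_0=j\big(\one e^T+e\one^T-(\one^TW)ee^T\big),\qquad X_1=\mathrm{diag}(j/W_t)
\]
both map $W$ to $j\one$. Hence $X_0-X_1=ZYZ^T$ for the symmetric rational matrix $Y=Z^+(X_0-X_1)(Z^+)^T$, where $Z^+=(Z^TZ)^{-1}Z^T$. Round $Y$ down entrywise and set
\[
X=X_0-Z\lfloor Y\rfloor Z^T=X_1+Z(Y-\lfloor Y\rfloor)Z^T.
\]
The first expression shows that $X$ is symmetric and integral, with $XW=j\one$. The second shows that $|X_{tt'}|\le1+q^2$. Take $Q_{tt'}=1+\max(X_{tt'},0)$ and $P_{tt'}=1+\max(-X_{tt'},0)$. \qed

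\subsection{Proof of Lemma \ref{lem:drive}}\label{app:drive}

Let $v$ have index $(t,c)$. Since each $R$ is symmetric with entries at most $K$, the coupling neighbors of $v$ in one arm of another gadget have total weight exactly $H^{\ell^*}(RW)_t\le4q^3DH^{\ell^*}$. Thus the coupling edges and the term with $f_i$ contribute at most
\[
4nq^3DH^{\ell^*}=\tfrac12H^{\ell^*+1}D\le\Omega_\ell
\]
to $|\ext_v|$. Lock edges contribute at most $(n-1)\Omega_\ell$. For $\ell\le3$, the hypothesis of (a) now gives $F_v\ge(H/2-n-1)\Omega_\ell\ge1$. For $\ell=4$ there are no lock edges, so $|\ext_v|\le H^3D/2\le\Omega_3$. This proves (b), and under the hypothesis of (a) it gives $F_v\ge(H/2-2)\Omega_3\ge1$.

For (c), suppose first that $(j,-s_j)$ is empty. The lock edges to the two arms of gadget $j$ cancel in (\ref{eq:drive}). The coupling edges contribute
\[
\tfrac12H^{\ell^*}\sigma s_j\big((Q^{ij}-P^{ij})W\big)_t=H^{\ell^*}\sigma J_{ij}s_j .
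\]
In general we must also subtract the on-weight of the neighbors in $(j,-s_j)$. Summing over $j$ proves (c).

For (d) with $\ell\le2$, layer $\ell$ of the arm is nonempty and completely joined to $v$. For $\ell\ge3$, layer $\ell-2$ is full, and $v$ has a neighbor there because the entries of $R$ are positive. \qed

\subsection{Proof of Theorem \ref{thm:pls}}\label{app:pls}

Better responses can be found by comparing rational throughputs. A nonzero gain is the logarithm of a rational number of polynomial length, so it is at least $2^{-\mathrm{poly}}$. Hence $\Phi$, computed to polynomially many bits, increases with every better response, and the problem is in PLS.

For hardness, take a spin system $(J,0)$ and replace it by $(2J,\one)$. All fields become odd, and every stable state of the new system is stable in the old one. Build the gadget game of the new system. By Lemma \ref{lem:eq}, it suffices to transform this game so that equilibria map back to equilibria.

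\emph{Removing ties.} All weights and biases are even, so all advantages at pure profiles are even. Add $1$ to every bias. No nonzero advantage changes sign, so no new equilibrium appears. Now each $h_v$ is odd and $|h_v|\le2\Omega_4$.

\emph{Removing biases.} Add two adjacent users $o_1,o_2$. For each $v\in V$, add a user $v'$ of weight $3\Omega_4+h_v$ adjacent to $v$ and $o_1$, and a user $v''$ of weight $3\Omega_4$ adjacent to $v$ and $o_2$. Give both $o_1$ and $o_2$ the least odd weight that exceeds the total weight of all users $v,v',v''$. Set all biases to zero.

At an equilibrium, $o_1$ and $o_2$ use different channels, and we name the channel of $o_1$ channel 1. Then every $v'$ uses channel 2 and every $v''$ uses channel 1. Together they add exactly $h_v$ to the advantage of $v$, so the equilibrium restricts to one of the previous game.

We call the result the \emph{anchored game}. Its weights are integers between $D$ and a polynomial multiple of $D$. The neighbors of each user have odd total weight; for $o_1$ this uses that $|V|$ is even. Thus every advantage is always odd.

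\emph{Equalizing weights.} Fix an integer $d$ with $1+2/d<\min(\beta/\alpha,1+\epsilon)$. We may assume $D\ge d^2$, and we put $\omega=\lfloor D/d\rfloor\ge d$. Replace each user of weight $w$ by $b=\lfloor w/\omega\rfloor\ge d$ pairwise nonadjacent twins, with weights $\lfloor w/b\rfloor$ or $\lceil w/b\rceil$ summing to $w$. Join the twins of adjacent users completely. The new game has polynomial size, and all its weights lie in $[\omega,(1+2/d)\omega]$. Twins always have the same advantage, which is odd, so they agree at every equilibrium. Every equilibrium therefore gives one of the anchored game. This proves the claim for Node-Max-Cut.

Finally, scale the weights into a fixed closed subinterval of $(\alpha,\beta)$. Every advantage has absolute value at least the scale factor, which is $2^{-\mathrm{poly}}$. Rounding each $p_v=1-e^{-w_v}$ to polynomially many bits preserves all their signs. \qed

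\subsection{Proof of Lemma \ref{lem:run}}\label{app:run}

Suppose that the current point encodes a reachable state $s$. Users in full arms have $F_v\ge1$ by Lemma \ref{lem:drive}(a). Users above level 1 in empty arms have $\up_v=0$ and $\dn_v\ge E+1$, so $F_v\le-1$ by (c). A user at level 1 of $(i,-s_i)$ has $F_v=-H^3s_ig_i(s)$. Hence the run ends here if $s$ is stable. Otherwise it continues by (R3), and its next step raises a user at level 1 of some arm $(i,-s_i)$ with $s_ig_i(s)<0$.

Call $(i,-s_i)$ the \emph{new} arm and $(i,s_i)$ the \emph{old} arm. We claim that the following invariant holds until the old arm is empty: all other gadgets are unchanged, both arms of $i$ are nonempty and ordered, and at least one of them is full.

Assume the invariant. In another gadget, users of the full arm have $F_v\ge1$. For users of its empty arm, apply (c) with a full arm of $i$. They have $\up_v=0$ and $\dn_v+\push_v\ge E+1$, where at level 1 we use (d) and (R2). So $F_v\le-1$, and no other gadget can change.

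In gadget $i$, part (c) gives $1\le\ext_v\le E$ on the new arm and $-E\le\ext_v\le-1$ on the old arm. By the invariant, $y_v>0$ implies $\dn_v=0$, and $y_v<1$ implies $\up_v=0$. By (R1) and (R2), only two kinds of step are possible.
\begin{itemize}
\item A user of the new arm with $\dn_v=0$ is raised. The new arm stays ordered, and the old arm is full.
\item A user of the old arm with $\up_v=0$ is lowered. This user is at the height of its arm, which stays ordered. The new arm is full, since otherwise the old arm would be full and all its users would have $\up_v>0$.
\end{itemize}
Thus the invariant persists. The run cannot end while it holds. If the new arm is not full, its lowest nonfull layer has a user with $y_v<1$ and $F_v\ge1$. Otherwise the highest nonempty layer of the old arm has a user with $y_v>0$ and $F_v\le-1$. So the run reaches the encoding of $s$ with spin $i$ flipped, and the lemma follows by induction. \qed

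\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

We construct couplings with a \emph{head} spin and a \emph{tail} spin such that the following holds for both $\sigma=\pm1$. Start with all spins equal to $-\sigma$, and let $f=\sigma14^r$ at the head and $f=0$ elsewhere. Then the maximal improving sequence is unique, has at least $3^r$ flips and no zero field, ends with all spins equal to $\sigma$, and flips the tail only in its last step. For $r=0$, a single spin works.

To pass from $r$ to $r+1$, double all couplings and put $\lambda=2\cdot14^r$. Add a path $b_1,\dots,b_7$ with consecutive couplings $5\lambda,5\lambda,3\lambda,3\lambda,\lambda,\lambda$. Couple $b_1,b_3,b_5$ to the old head with $\lambda,-\lambda,\lambda$, and couple $b_2,b_4,b_6$ to the old tail with $1,-1,1$. The new head is $b_1$, with $f=7\lambda\sigma$, and the new tail is $b_7$. At each spin, the absolute values of $f$ and the couplings sum to at most $13\lambda\le2\cdot14^{r+1}$.

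By symmetry, take $\sigma=1$. The field of $b_1$ is always positive. The fields of $b_3,b_5,b_7$ have the sign of their predecessors on the path. Each of $b_2,b_4,b_6$ follows its two path neighbors when they agree, and otherwise follows its coupling to the old tail.

While the positive spins of the path form a prefix, the path adds $\pm\lambda$ to the field of the old head and $\pm1$ to that of the old tail. The latter cannot change the sign of a nonzero even field, so the old system behaves as in the induction hypothesis. Its input starts at $-\lambda$, where it is stable. The flips of $b_1,b_3,b_5$ change the input to $\lambda,-\lambda,\lambda$, and each starts a complete sequence of the old system. The spins $b_2,b_4,b_6$ can flip only when the old tail has become $+1,-1,+1$, respectively, which is when that sequence has ended. Hence exactly one flip is available at each step. The path flips in order, the old sequence is performed three times, and $b_7$ flips last. \qed

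\subsection{Proof of Lemma \ref{lem:rich}}\label{app:rich}

(a) Let the distinguished users approximate the interval $[c,c+\beta]$. Since $\eta\le\beta$, we have $-\beta\le c\le z\beta$. The partial sums of the remaining weights run from $0$ to at least $T-z\beta$, in steps smaller than $\beta$. For $t\in[z\beta,T-z\beta]$, one of them therefore lies in $[t-c-\beta,t-c]$. The distinguished users supply the difference to within $\eta$. Putting the chosen subset on channel 1 and the rest on channel 2 gives the second claim.

(b) We use the following result of Lueker \cite{lueker}. There is a constant $C_0$ such that, for $0<\eta<1/2$, at least $C_0\log_2(1/\eta)$ independent uniform variables on $[-1,1]$ have, with probability at least $1-\eta$, a subset sum within $\eta$ of every point of $[-1/2,1/2]$.

Group the weights into pairs $(w,w')$. Let $\varphi$ be the minimum of their density and $1$. The density of $w-w'$ is at least $\int\varphi(t+\cdot)\varphi(t)\,dt$, which is continuous and positive at $0$. So the law of $w-w'$ is a mixture in which the uniform law on some $[-\epsilon,\epsilon]$, $\epsilon\le1$, has positive probability. We may thus mark pairs independently, with constant probability, so that the marked differences are independent and uniform on this interval.

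Let $g=\lceil\beta/\epsilon\rceil$. For large $C$, Chernoff's bound gives $g$ disjoint groups of $\lceil2C_0r\rceil$ marked pairs, except with probability $2^{-2r}$. Each group approximates all of $[-\epsilon/2,\epsilon/2]$ within $2^{-2r}$, except with probability $2^{-2r}$. Together the groups approximate an interval of length at least $\beta$ within $g2^{-2r}$. A subset sum of differences, shifted by the sum of all the $w'$, is a subset sum of weights. Finally, $(g+1)2^{-2r}\le2^{-r}$ for large $r$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}

Build the gadget game of the system in Lemma \ref{lem:chain} with $\mu=8r$. Then $H=O(r^4)$, $|V|=O(r^{14})$, and $E\le2^{4r}<D/2$ for large $r$. We call its users \emph{nodes}, and keep $w_v,h_v$ for their weights and biases. Put $\eta=2^{-9r}$ and $\kappa=z\beta/D$, so that $z\beta\le\kappa w_v\le2H^4z\beta$.

\emph{The graph.} Replace each node by a \emph{main pool} of $b=\lceil(2H^4+1)z\beta/\alpha\rceil$ pairwise nonadjacent users, and join the pools of adjacent nodes completely. Let $B=|V|b=O(r^{30}z)$ be the number of main users. Give each main user a private \emph{tuning pool} of $\lceil(\Lambda+2\beta B+2z\beta)/\alpha\rceil$ new neighbors. Make each tuning user a vertex of a private copy of $K_{d,d}$, where $d$ is a constant with $d\alpha>\beta+\Lambda$. There are $O(B^2)=O(r^{60}z^2)$ users in total.

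\emph{The profile.} By Lemma \ref{lem:rich}(a), the main pool of $v$ has a subset $S_v$ whose weight is within $\eta$ of $\kappa w_v$. Call its users \emph{active}, and put all inactive main users on channel 2.

Whatever channel we give a tuning user, we put its side of its $K_{d,d}$ on that channel and the other side on the other channel. Since $d\alpha>\beta+\Lambda$, none of these users ever moves. By Lemma \ref{lem:rich}(a), a tuning pool can thus add to the advantage of its main user any constant of absolute value at most $\Lambda+2\beta B$, up to an error of $2\eta$.

For an inactive user we choose $-(\Lambda+2\beta B)$, so that it never moves. For $u\in S_v$, we choose the constant that, together with the bias of $u$ and its inactive main neighbors, totals $\kappa h_v$. This is within range, because $\kappa|h_v|\le2\kappa\Omega_4\le\kappa\sum_{v'}w_{v'}\le\beta B$. Finally, we place the sets $S_v$ according to the encoding of the initial state in Lemma \ref{lem:chain}.

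\emph{The dynamics.} Consider any maximal better response sequence from this profile. Only active users move. Let $x_v$ be the fraction of the weight of $S_v$ on channel 1, and define $y$ from $x$ as before. The advantage of $u\in S_v$ differs from $\kappa A_v(x)$ by at most $(|V|+2)\eta$. This is less than $\kappa$ for large $r$, since $\kappa\ge\beta2^{-8r}$. Hence (R1) and (R3) hold. A nonzero value of $w_vy_v$ or $w_v(1-y_v)$ is at least
\[
\frac{\alpha w_v}{\kappa w_v+\eta}\ \ge\ \frac{\alpha}{2\kappa}\ \ge\ \frac{\alpha}{2\beta}\,2^{6r}\ \ge\ E+1,
\]
which is (R2). By Lemmas \ref{lem:run} and \ref{lem:chain}, the sequence has at least $3^r$ steps. \qed

\subsection{Proof of Theorem \ref{thm:k}}\label{app:k}

(a) We may assume that exactly $k$ weights occur, and we list them in $\omega\in\mathbb R^k$. Consider the polyhedron
\[
\{\tilde\omega\in\mathbb R^k:\ \nu\cdot\tilde\omega\ge1\text{ for all }\nu\in\mathbb Z^k\text{ with }\|\nu\|_\infty\le M\Delta\text{ and }\nu\cdot\omega>0\}.
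\]
It contains a multiple of $\omega$ and lies in $[1,\infty)^k$, so it has a vertex $\tilde\omega$. By Cramer's rule, the coordinates of $\tilde\omega$ are at most $k!(M\Delta)^{k-1}\le S$, where $S=(kM\Delta)^{k-1}$.

Fix a user $v$. A better response of $v$ from $m$ to $m'$ satisfies $c_{v,m'}-c_{v,m}>\nu\cdot\omega$. Here $\nu$ counts, class by class, its neighbors on $m'$ minus its neighbors on $m$, so $\|\nu\|_1\le\Delta$. For each such triple $(m,m',\nu)$, draw an arc from $m$ to $m'$ of length $\nu\cdot\tilde\omega+1/M$.

Around a simple cycle, $\sum\nu\cdot\omega<0$ and $\|\sum\nu\|_\infty\le M\Delta$. Hence $\sum\nu\cdot\tilde\omega\le-1$, and the cycle has length at most $0$. Let $\tilde c_{v,m}$ be the greatest length of a walk, possibly empty, that ends at $m$. Then $0\le\tilde c_{v,m}\le2M\Delta S$, and every arc satisfies $\tilde c_{v,m'}-\tilde c_{v,m}\ge\nu\cdot\tilde\omega+1/M$.

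Every better response of the original game therefore raises the potential (\ref{eq:pot}) for the data $(\tilde\omega,\tilde c)$ by at least $1/M$. That potential has range at most $2NM\Delta S^2+N\Delta S^2/2\le3NM\Delta S^2$, which proves (a).

(b) For $k<20$, take $\lfloor N/2\rfloor$ disjoint edges with equal weights and put all users on channel 1. Each edge needs a move.

Let $k\ge20$. Fix $\omega_0$ and $\epsilon\in(0,1]$ with $[\omega_0,\omega_0+\epsilon]\subset(\alpha,\beta)$, and put
\[
\rho=\lfloor N^{1/8}\rfloor,\qquad r=\lfloor(k-2)(\log_2\rho)/9\rfloor .
\]
Into each pool of Lemma \ref{lem:embed}, put $\lceil\beta/\epsilon\rceil$ pairs of weights $(\omega_0,\omega_0+\epsilon)$, and $\rho$ pairs $(\omega_0,\omega_0+\epsilon\rho^{-j})$ for each $1\le j\le k-2$. Give all other users the weight $\omega_0$. This uses $k$ weights.

By base-$\rho$ expansion, choosing one user from each pair approximates every point of an interval of length $\beta$ within $\rho^{-(k-2)}\le2^{-9r}$. So the pools are $(z,2^{-9r})$-rich with $z=O(k\rho)$. For large $N$ we have $r\ge k$ and $2^r\ge\rho^2/2$, whence $z\le2^{2r}$. The graph has $O(r^{60}z^2)=O(N^{0.87}\log^{60}N)\le N$ users, and we add isolated users to reach $N$. Finally,
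\[
r\ge\frac{k\log_2N}{80}-\frac{k}{10}-1\ge\frac{k\log_2N}{100}
\]
for large $N$, so $3^r\ge N^{k/100}$. \qed

\subsection{Proof of Theorem \ref{thm:pop}}\label{app:pop}

Consider local Max-Cut instances of length $L$, and use the same $\mu$ for all of them. There is a polynomial $P=P(L)\ge\max(L,\mu)$ such that the anchored game of Appendix \ref{app:pls} has at most $P$ users, with integer weights in $[D,PD]$.

Let $U$ be the power of two with $\mu\le D/U<2\mu$, and let $\mathcal T=\{U\}\cup\{U+2^j:1\le2^j<U\}$. Each weight $w$ is a sum of $\lfloor w/U\rfloor\le2P^2$ elements of $\mathcal T$. Indeed, $w\bmod U$ has at most $\mu\le\lfloor w/U\rfloor$ binary digits, and we can give each digit to a different summand.

Put $\eta=2^{-3P}$, $z=3CP$ and $\kappa=z\beta/U$. Divide an initial segment of the population into $2P^3$ pools of $\lceil3z\beta/\alpha\rceil$ users. By Lemma \ref{lem:rich}(b) and the Borel--Cantelli lemma, almost surely all these pools are $(z,\eta)$-rich for all large $L$. For each pool and each $\tau\in\mathcal T$, there is then a subset whose weight is within $\eta$ of $\kappa\tau$. We hardwire these polynomially many subsets into the circuit.

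Given an instance, the circuit computes its anchored game and assigns a separate pool to each summand of each weight. It replaces each user by the union of the corresponding subsets, joins the sets of adjacent users completely, and leaves everyone else isolated. It then calls the assumed circuit on this graph.

Almost surely, no nonempty signed sum of the random weights is zero. So the members of each set, which have the same nonempty neighborhood, agree at an equilibrium. Their advantage then differs from $\kappa$ times the odd integer advantage in the anchored game by at most $2P^3\eta$. This is less than $\kappa$ for large $L$, since $\kappa\ge\beta2^{-P}$. Hence we obtain an equilibrium of the anchored game, and from it a local Max-Cut. The theorem follows from \cite{SY}. \qed

\subsection{Proof of Lemma \ref{lem:clique}}\label{app:clique}

Let $L$ be the total weight on channel 1 minus its initial value. Up to this common shift, the foot of a move is the smaller of the values of $L$ before and after it. Put $d_j=3^{j-r-2}$. It suffices to ensure that, for each user, every fall has a foot at least $d_0/2=2\gamma$ above the foot of every rise. Suitable thresholds of size $O(r^2)$ then exist, since the total weight is $O(r^2)$.

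\emph{Pairs.} A \emph{positive pair} with parameters $(\lambda,\lambda',d)$ consists of users $u$ and $u'$, with weights $\lambda'-\lambda-d/2$ and $\lambda'-\lambda-3d/2$. It has two operations, which alternate.
\begin{itemize}
\item It is \emph{fired} at $L=\lambda$: user $u$ rises and then $u'$ falls. The feet are $\lambda$ and $\lambda+d$, and $L$ increases by $d$.
\item It is \emph{reloaded} at $L=\lambda'$: user $u$ falls and then $u'$ rises. Both feet are $\lambda+d/2$, and $L$ decreases by $d$.
\end{itemize}
For both users, the foot of the fall exceeds that of the rise by $d/2$. A \emph{negative pair} is the mirror image under an exchange of the channels. It has $\lambda'<\lambda$, firing decreases $L$ by $d$, reloading increases $L$ by $d$, and the gap between the feet is again $d/2$.

\emph{Tours.} Each level $j=0,\dots,r$ has two positive and two negative pairs with $d=d_j$. Each level $j\ge1$ also has two users $u_j^+,u_j^-$ of weight $j$. This makes $10r+8$ users. A tour starts and ends at $L=0$. Tour $T_0$ fires a positive and then a negative pair of level $0$. For $j\ge1$, tour $T_j$ is as follows.
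\begin{center}
\begin{tabular}{ll}
Operation & $L$ afterwards\\ \hline
$u_j^+$ rises & $j$\\
reload both positive pairs of level $j-1$, in a fixed order & $j-2d_{j-1}$\\
fire a positive pair of level $j$ & $j+d_{j-1}$\\
$u_j^+$ falls & $d_{j-1}$\\
$u_j^-$ falls & $d_{j-1}-j$\\
reload both negative pairs of level $j-1$, in a fixed order & $3d_{j-1}-j$\\
fire a negative pair of level $j$ & $-j$\\
$u_j^-$ rises & $0$
\end{tabular}
\end{center}
For both $u_j^+$ and $u_j^-$, the foot of the fall exceeds that of the rise by $d_{j-1}$. Each pair is always fired at the same value of $L$ and reloaded at the same value, and these values define its $\lambda$ and $\lambda'$. Pairs of level $r$ are never reloaded, and for them we take $\lambda'=\lambda\pm1$. In all cases $|\lambda'-\lambda|\in[1-d_j,1+d_j]$, so the weights in the pairs lie in $[1/2,2]$.

\emph{The sequence.} Let $\Sigma_0=T_0T_0$ and $\Sigma_j=T_j\Sigma_{j-1}T_j\Sigma_{j-1}$, where the two tours of level $j$ fire different pairs. By induction, $\Sigma_j$ can be performed whenever the pairs of level $j$ are loaded and all lower pairs are fired, and it leaves all these pairs fired. Start with the pairs of level $r$ loaded, all others fired, each $u_j^+$ on channel 2, and each $u_j^-$ on channel 1. Then $\Sigma_r$ has at least $2^r$ moves. \qed

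\subsection{Proof of Theorem \ref{thm:geo}}\label{app:geo}

Put $r=\lceil N^{1/20}\rceil$, $\eta=2^{-2r}$, $z=2Cr$ and $\kappa=2z\beta$. Let $b=\lceil(2r+1)z\beta/\alpha\rceil$ and $B=(10r+8)b=O(N^{0.15})$. With $\xi=\delta/(2B)$, consider the discs of radius $\xi/5$ around the points
\[
X_i=\big(\tfrac12+i\xi,\ \tfrac12\big),\qquad Y_i=\big(\tfrac12-\delta+(i+\tfrac12)\xi,\ \tfrac12\big),\qquad 1\le i\le B.
\]
The discs are disjoint and lie in the square. Users in the $X$-discs are pairwise adjacent. Since $|X_i-Y_j|=\delta+(i-j-\frac12)\xi$, a user in disc $X_i$ is adjacent to a user in disc $Y_j$ exactly when $j\ge i$.

By Chernoff's bound, with probability tending to $1$ every disc contains $\Omega(N/B^2)=\Omega(N^{0.7})$ users. Condition on such locations. Choose one \emph{candidate} $u_i$ in each disc $X_i$, and divide the candidates into $10r+8$ pools of size $b$. The users in disc $Y_j$ form \emph{tuning pool} $j$. By Lemma \ref{lem:rich}(b), all these pools are $(z,\eta)$-rich except with probability $O(B\eta)$. Fix such weights, and any admissible biases.

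For each user $v$ of Lemma \ref{lem:clique}, choose in its candidate pool an ordered set $S_v$ of \emph{active} users, whose weight is within $\eta$ of $\kappa w_v$. Put the other candidates on channel 2. Assign channels to the users that are neither candidates nor in tuning pools, so that they contribute at most $N^{0.6}$ in absolute value to the advantage of each candidate. By Hoeffding's inequality, a uniformly random assignment does this with positive probability.

Only active users will move, so they play a game on a complete graph. In that game, we want each $u_i\in S_v$ to have the threshold
\begin{equation}
\kappa\tau_v+(\text{weight of the predecessors of }u_i\text{ in }S_v).\label{eq:thr}
\end{equation}
For this, the tuning pools must contribute a certain number $e_i$ to its advantage, with $|e_i|=O(N^{0.6})$. Put $e_i=0$ for inactive candidates and $e_{B+1}=0$. By Lemma \ref{lem:rich}(a), tuning pool $j$ can be set to contribute $e_j-e_{j+1}$ within $2\eta$. User $u_i$ sees exactly the pools $j\ge i$, so its threshold is within $B\eta$ of (\ref{eq:thr}).

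Place the sets $S_v$ as in the initial profile of Lemma \ref{lem:clique}. Replace each rise of $v$ by rises of the members of $S_v$ in order, and each fall by falls in reverse order. Whenever a member moves, its predecessors are on channel 1 and its successors are on channel 2. Its foot is therefore the weight of its predecessors plus $\kappa$ times the original foot, up to an error of $B\eta$. Since $2B\eta=O(r^34^{-r})<\kappa\gamma$ for large $N$, every move is a better response. The sequence has at least $2^r\ge2^{N^{1/20}}$ steps. \qed

\end{document}
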